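# Optimal Distance-Based Low-Rank Approximation of General Kernel Matrices: A Gain of One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel matrix can be compressed using $r$ columns chosen only from the distances between the data points. For arbitrary data in $d$ dimensions, the known maximum-norm bounds for such a choice have the order of the covering radius, $r^{-1/d}$, however smooth the kernel is. We determine the best rate that any selection rule can guarantee when distances are known up to a fixed factor $L>1$. For kernels of class $C^s$, it is $r^{-\min\{s/d,\,1/(d-1)\}}$. Thus smoothness gains one dimension and no more. A multilevel version of farthest point sampling attains this rate in linear time and with bounded coefficients. Ordinary farthest point sampling misses it even for $C^\infty$ kernels. It attains the rate for analytic kernels, but in the worst case only with superpolynomially large coefficients. We also find the optimal exponents for randomized rules. For analytic kernels, mixing farthest point sampling with uniform sampling is optimal in the Frobenius norm, and its worst-case rate is faster than that of either ingredient.

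## 1 Introduction

Let $\kappa(x,y)$ be a kernel function, and let $X$ and $Y$ be sets of $m$ and $n$ points. The kernel matrix
$$K_{XY}=[\kappa(x,y)]_{x\in X,\,y\in Y}$$
occurs in integral equations, particle simulations and Gaussian process regression, and is often too large to form. One then looks for an approximation
$$K_{XY}\approx K_{XS}W,\qquad S\subseteq Y,\quad \operatorname{card}(S)\le r. \tag{1}$$

Methods such as adaptive cross approximation [1] find $S$ by examining matrix entries. Cai, Chow and Xi [4] instead choose $S$ from the geometry of $Y$, so that one subset serves many kernels. Their estimates [4, Theorems 2.3 and 3.3] hold for arbitrary finite sets and are of first order in the covering radius
$$\delta_{Y,S}=\max_{y\in Y}\operatorname{dist}(y,S).$$
This supports *farthest point sampling* (FPS) [7], which repeatedly adds the point farthest from those already chosen. On bounded data in $\mathbb R^d$, FPS gives $\delta_{Y,S}=O(r^{-1/d})$. To save time, [4] also proposes a *mixed method*, which replaces some FPS points by uniform random samples. Its reported accuracy lies between those of its two ingredients.

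The kernels tested in [4] are analytic, but the estimates use only Lipschitz continuity. Higher-order estimates are classical when the selected points fill a domain satisfying a cone condition [10, 11, 13], and FPS has been analyzed in that setting [18]. A subset of an arbitrary dataset need not fill any domain. Fast rates on arbitrary sets are known when the points are chosen using the kernel [14], or by polynomial pivoting on exact coordinates (cf. [2]). For deterministic distance-based selection, the general bounds that we know involve only the covering radius [4] or its averaged version, the quantization error [17].

We therefore ask three questions:

1. How much smoothness can be exploited by a rule that sees only approximate distances?
2. Does FPS exploit it?
3. Does mixing with random samples lose accuracy or gain it?

**Selection rules.** Let $d\ge2$, and let $Y$ lie in the closed unit ball $B\subset\mathbb R^d$. Fix $L>1$. A metric $\varrho$ on $Y$ is *admissible* if
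$$|y-y'|\le\varrho(y,y')\le L|y-y'|\qquad(y,y'\in Y).$$
A *distance-based rule* receives the table of values of an admissible metric and returns at most $r$ points. FPS and the mixed method are examples.

The model includes data of the form $\psi(Y)$, where $\psi$ is an unknown smooth bi-Lipschitz map from $B$ into a space of high dimension. After scaling, the ambient distances are admissible, and $d$ is the intrinsic dimension.

**Errors.** Let $F$ map $B$ into a real Hilbert space, and put
$$P_S(y)=\operatorname{dist}\big(F(y),\operatorname{span}F(S)\big),\qquad e_p(S)=\Big(\frac1n\sum_{y\in Y}P_S(y)^p\Big)^{1/p}$$
for $1\le p<\infty$, with $e_\infty(S)=\max_YP_S$. Two choices of $F$ cover the matrix problems.

- For a general kernel, take $F(y)=m^{-1/2}K_{Xy}$. Then
$$e_2(S)=(mn)^{-1/2}\|K_{XY}-K_{XS}K_{XS}^+K_{XY}\|_{\rm F}.$$
- For a positive semidefinite kernel, take $F(y)=\kappa(\cdot,y)$ in its reproducing kernel Hilbert space. The Nyström residual $K_{YY}-K_{YS}K_{SS}^+K_{SY}$ then has maximum entry $e_\infty(S)^2$ and trace $n\,e_2(S)^2$.

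The error of a randomized rule means $(\mathbb E\,e_p^p)^{1/p}$, or $\mathbb E\,e_\infty$ if $p=\infty$. Writing $f_v(y)=\langle v,F(y)\rangle$, we have
$$P_S(y)=\max\{|f_v(y)|:\ \|v\|\le1,\ f_v=0\text{ on }S\}. \tag{2}$$

**Smoothness.** Write $s=k+\theta$, where $k\ge0$ is an integer and $0<\theta\le1$. Let $\|f\|_s$ be the largest of the supremum norms on $B$ of $f,\nabla f,\dots,\nabla^kf$ and the $\theta$-Hölder constant of $\nabla^kf$. Let $\|f\|_0$ be the supremum norm.

We say that $F$ is *of class $C^s$* if $\|f_v\|_s\le1$ whenever $\|v\|\le1$. For a fixed $a\in(0,1]$, we call $F$ *analytic* if these functions extend holomorphically, with modulus at most one, to
$$B_a=\{z\in\mathbb C^d:\operatorname{dist}(z,B)<a\}.$$
Up to a constant factor, the Gaussian kernel gives an analytic $F$ in both cases above. So does $1/|x-y|$ in the first case, if $X$ stays a fixed distance from $B$.

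**Results.** Table 1 summarizes the answers. Every exponent comes with both an upper and a lower bound.

| Rule | $F$ of class $C^s$ | $F$ analytic |
|---|---|---|
| FPS | $\min\{\frac sd,\frac1d\}$ | $\frac1{d-1}$ |
| Algorithm 1, optimal among deterministic distance-based rules | $\min\{\frac sd,\frac1{d-1}\}$ | $\frac1{d-1}$ |
| FPS with uniform samples | $\min\{\frac sd,\frac1d+\frac1p\}$ | $\frac1{d-1}+\frac1p$ |
| Algorithm 1 with uniform samples, optimal among all distance-based rules | $\min\{\frac sd,\frac1{d-1}+\frac1p\}$ | $\frac1{d-1}+\frac1p$ |

*Table 1. The exponent $\gamma$ for which the worst-case error, over all $Y$, $\varrho$ and $F$, has order $r^{-\gamma}$. A mixture gives a fixed positive fraction of the budget to each part. In the last two rows, the upper bound has an extra factor $(\log r)^{1/p}$ when the two terms of the minimum are equal. All other bounds match up to constants.*

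For example, consider the Gaussian Nyström method in the plane, with the trace error divided by $n$. The covering radius gives the bound $r^{-1}$, and uniform sampling cannot guarantee better. The true worst-case order is $r^{-2}$ for FPS and $r^{-3}$ for the mixed method.

The number $d-1$ appears because, by (2), the error comes from functions that vanish on $S$, and a hypersurface holds fewer separated points than a ball. The principle that a set with larger covering numbers than a hypersurface controls polynomials and smooth functions is due to Yomdin [15, 16], whose work is the closest mathematical antecedent of ours. The task here is to select few points from an arbitrary set, which may be large in this sense at some places and scales and small at others.

Section 2 presents and analyzes the multilevel algorithm. Section 3 treats ordinary FPS for analytic kernels, and Section 4 treats mixed methods. Section 5 constructs the datasets for the lower bounds, and Section 6 concludes.

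The constants in $\lesssim$ and $\asymp$ may depend on $d,L,s,p,a$ and other fixed parameters, but never on $r$, $n$ or $Y$. A set is *$\rho$-separated* if its pairwise distances are at least $\rho$. Distances are Euclidean unless $\varrho$ is specified.

## 2 Multilevel farthest point sampling

This section constructs a subset that attains the second row of Table 1.

We use two standard properties of FPS. First, $r$ steps cost $O(nr)$ operations if the distance from each point to the current sample is stored. Second, if the covering radius in $\varrho$ is $\delta$ after $r$ steps, then the sample $S$ is $\delta$-separated in $\varrho$. Comparing volumes gives $\delta\lesssim r^{-1/d}$. Hence
$$\max_Y|f|\lesssim r^{-\sigma/d}\|f\|_\sigma\qquad\text{if }f|_S=0\text{ and }0<\sigma\le1. \tag{3}$$

### 2.1 Algorithm

The algorithm tries to cover each part of the data with a budget that would suffice for a hypersurface. If the attempt succeeds, that part is finished. If it fails, the sample is too large to lie on a nearly flat hypersurface, and it can be used to control gradients at the next level.

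For $0<\varepsilon<1$, put
$$\alpha=\frac1{d-1},\qquad h_j=2^{1-j}L,\qquad \tau_j=\varepsilon h_j^{-\alpha},\qquad b_j=\Big\lceil\big(11Lh_j/\tau_j\big)^{d-1}\Big\rceil .$$
Note that $(h_j/\tau_j)^{d-1}=h_j^d\varepsilon^{1-d}$. Thus the budget $b_j$ is proportional to the volume of a ball of radius $h_j$.

**Algorithm 1.** *Multilevel farthest point sampling*

*Input:* An admissible metric $\varrho$ on $Y$, and $d,L,\varepsilon$. All distances below are measured by $\varrho$.

*Output:* A subset $S\subseteq Y$.

Start with $S=\emptyset$ and all points active. For $j=0,1,\dots$, while active points remain:

1. Run FPS on the active points until the covering radius is at most $h_j$. Call the chosen points *centers*. Form *cells* by assigning each active point to a nearest center.
2. In each cell $Q$, run FPS from the center until the covering radius in $Q$ is at most $\tau_j$ or $b_j$ points have been chosen. Denote the sample by $Z_Q$. Call $Q$ *thin* if the final covering radius is at most $\tau_j$, and *thick* otherwise.
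3. For each thin cell $Q$, add $Z_Q$ to $S$ and deactivate the points of $Q$. If $j\ge1$, also add $Z_{Q'}$, where $Q'$ is the thick cell of level $j-1$ that contains the center of $Q$.

The sample of a thick cell has exactly $b_j$ points and is $\tau_j$-separated in $\varrho$. A cell can be thick only if $h_j>\tau_j$, so the algorithm terminates.

### 2.2 Complexity and error analysis

We first bound the size of the output.

**Proposition 2.1.** *Algorithm 1 selects at most $(C_0L^3/\varepsilon)^{d-1}$ points, where $C_0=6336$. It uses $O(n\varepsilon^{1-d})$ operations and distance evaluations.*

*Proof.* Let $z$ be the center of a thin cell at level $j$. The centers at this level are more than $h_j$ apart in $\varrho$. Every active point within $\varrho$-distance $h_j/2$ of $z$ therefore belongs to its cell and is deactivated. Hence every other center at level $j$ or later has $\varrho$-distance more than $h_j/2$ from $z$.

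Write $h_Q=h_j$ for a cell at level $j$. The Euclidean balls of radius $h_Q/(4L)$ about the centers of all thin cells are disjoint, and they lie in $\frac32B$. Thus
$$\sum_{Q\text{ thin}}h_Q^d\le(6L)^d .$$

If level $j$ is reached, then $h_{j-1}>\tau_{j-1}$. This also holds for $j=0$ if the formulas are extended to the index $-1$. A thin cell at level $j$ therefore adds at most
$$2b_{j-1}\le4(11L)^{d-1}(2h_j)^d\varepsilon^{1-d}$$
points. Summing gives
$$\operatorname{card}(S)\le4(11L)^{d-1}(12L)^d\varepsilon^{1-d}\le(C_0L^3/\varepsilon)^{d-1}.$$

Level $j$ has $O(h_j^{-d})$ centers and costs $O(n(h_j^{-d}+b_j))$. Every level reached satisfies $h_j^d\gtrsim\varepsilon^{d-1}$. Summing two geometric series gives the cost. ∎

The next lemma is a first-order instance of the principle in [15].

**Lemma 2.1.** *Let $f$ be continuously differentiable on a convex set $D$ contained in a ball of radius $R$. Suppose $|\nabla f-g\nu|\le g/2$ on $D$, where $g>0$ and $\nu$ is a unit vector. If $Z\subset D$ is $\rho$-separated and $|f|\le g\rho/8$ on $Z$, then*
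$$\operatorname{card}(Z)\le(1+4R/\rho)^{d-1}.$$

*Proof.* For distinct $z,z'\in Z$, integrating $\nabla f$ along the segment between them gives
$$|\nu\cdot(z-z')|\le\tfrac12|z-z'|+\tfrac14\rho\le\tfrac34|z-z'|.$$
The projections of $z$ and $z'$ onto $\nu^\perp$ are therefore at least $\rho/2$ apart. All projections lie in a $(d-1)$-dimensional ball of radius $R$. Comparing volumes proves the claim. ∎

We can now prove the main estimate. It places no condition on $Y$, and its constants do not depend on $d$.

**Theorem 2.1.** *The output of Algorithm 1 satisfies, for every $f$ with $\|f\|_{d/(d-1)}<\infty$,*
$$\max_Y|f|\le17L\max_S|f|+11\varepsilon\|f\|_{d/(d-1)} .$$

*Proof.* Since $d/(d-1)=1+\alpha$, we may assume that $|\nabla f|\le1$ and $|\nabla f(z)-\nabla f(z')|\le|z-z'|^\alpha$ on $B$. Fix $y\in Y$, and put
$$\eta=\max_S|f|,\qquad g=|\nabla f(y)|.$$
Let $Q$ be the thin cell containing $y$, and let $j$ be its level. Some point of $Z_Q$ is within distance $\min\{\tau_j,h_j\}$ of $y$. Hence
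$$|f(y)|\le\eta+\tau_j(g+h_j^\alpha)=\eta+\tau_jg+\varepsilon. \tag{4}$$
If $j=0$, then $\tau_0g\le\varepsilon$ and we are done.

Suppose $j\ge1$. Let $Q'$ be the thick cell associated with $Q$ in Step 3. It contains the center of $Q$ and has diameter at most $4h_j$. Thus $Z_{Q'}\subseteq S$ lies in the convex set
$$D=\{z\in B:|z-y|\le5h_j\}.$$
On $D$ we have $|\nabla f-\nabla f(y)|\le5h_j^\alpha$. The set $Z_{Q'}$ has $b_{j-1}$ points and is $\rho$-separated with $\rho=\tau_{j-1}/L$.

If $g>\max\{10h_j^\alpha,\,8\eta/\rho\}$, then Lemma 2.1 and $h_{j-1}>\tau_{j-1}$ give
$$b_{j-1}\le\Big(1+\frac{10Lh_{j-1}}{\tau_{j-1}}\Big)^{d-1}<\Big(\frac{11Lh_{j-1}}{\tau_{j-1}}\Big)^{d-1},$$
which contradicts the definition of $b_{j-1}$. Since $\tau_j\le2\tau_{j-1}$, it follows that
$$\tau_jg\le\max\{10\varepsilon,\,16L\eta\}.$$
Inserting this into (4) completes the proof. ∎

By *Algorithm 1 with budget $r$* we mean the choice $\varepsilon=C_0L^3r^{-1/(d-1)}$. If this number is at least one, we return any single point, for which Theorem 2.1 is immediate. The rule selects at most $r$ points in $O(nr)$ operations. The same subset serves every order of smoothness.

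**Corollary 2.1.** *For every $s>0$, the output of Algorithm 1 with budget $r$ satisfies*
$$\max_Y|f|\le17L\max_S|f|+C\,r^{-\min\{s/d,\,1/(d-1)\}}\|f\|_s, \tag{5}$$
*where $C=C(d,s,L)$. If $s\ge d/(d-1)$, then $C$ is an absolute multiple of $L^3$. In particular, $e_\infty(S)\le C\,r^{-\min\{s/d,\,1/(d-1)\}}$ for every $F$ of class $C^s$.*

*Proof.* For $s\ge1+\alpha$, use $\|f\|_{1+\alpha}\le2\|f\|_s$.

For $s<1+\alpha\le2$, extend $f$ to $\mathbb R^d$ with comparable norm and convolve it with an even mollifier of width $t=r^{-1/d}$. The resulting function $\tilde f$ satisfies
$$\|f-\tilde f\|_0\lesssim t^s\|f\|_s,\qquad\|\tilde f\|_{1+\alpha}\lesssim t^{s-1-\alpha}\|f\|_s .$$
Apply Theorem 2.1 to $\tilde f$ and use $\varepsilon\asymp t^{1+\alpha}$. The last assertion follows from (2). ∎

*Remark.* The rate does not require knowledge of $d$ or $L$. Run the algorithm for all integers $d',L'\ge2$ for which the budget $\lfloor r/(d'L')^2\rfloor$ is positive, discard runs that exceed their budgets, and take the union. The budgets sum to at most $r$, and (5) remains true when $S$ is enlarged.

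### 2.3 Rectangular kernel matrices

Inequality (5) also gives a way to compute the factor $W$ in (1) from $r$ rows of the matrix. Suppose that $X$ lies in a unit ball of $\mathbb R^d$ and carries an admissible metric. This ball may overlap $B$.

Apply Algorithm 1 with budget $r$ to obtain $S_1\subseteq X$ and $S_2\subseteq Y$. For each $y\in Y$, let column $y$ of $W$ solve the linear program
$$\min\big\{\|K_{S_1y}-K_{S_1S_2}w\|_\infty:\ \|w\|_1\le17L\big\}. \tag{6}$$
The factorization requires $O(r(m+n))$ kernel and distance evaluations and $n$ linear programs of size $O(r)$. Its cost is linear in $m+n$ for fixed $r$.

**Theorem 2.2.** *Suppose $\|\kappa(x,\cdot)\|_s\le1$ for $x\in X$ and $\|\kappa(\cdot,y)\|_s\le1$ for $y\in Y$, with each norm taken on the corresponding ball. Then*
$$\|K_{XY}-K_{XS_2}W\|_{\max}\lesssim r^{-\min\{s/d,\,1/(d-1)\}} .$$

*Proof.* Put $\Lambda=17L$, and let $E$ be the coefficient of $\|f\|_s$ in (5). If $\|v\|_1\le1$, then $g_v=\sum_{x\in X}v_x\kappa(x,\cdot)$ satisfies $\|g_v\|_s\le1$. The minimax theorem and (5) give
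$$\min_{\|w\|_1\le\Lambda}\|K_{Xy}-K_{XS_2}w\|_\infty=\max_{\|v\|_1\le1}\Big(g_v(y)-\Lambda\max_{S_2}|g_v|\Big)\le E.$$
The optimal value in (6) is therefore at most $E$.

For a solution $w$ of (6), the function $x\mapsto\kappa(x,y)-K_{xS_2}w$ has $C^s$ norm at most $1+\Lambda$ and modulus at most $E$ on $S_1$. By (5) for $X$, its modulus on $X$ is at most $(2\Lambda+1)E$. ∎

## 3 Farthest point sampling for analytic kernels

Ordinary FPS uses the same spacing everywhere. Section 5 shows that (3) is then the best it can guarantee, even for $C^\infty$ kernels. Analytic kernels behave differently, because many separated zeros in one region force an analytic function to be small in every region.

### 3.1 Analytic preparation

We use three classical facts.

**(A)** Let $f$ be holomorphic on $B_a$ with $|f|\le1$. For each $0<\theta<1$,
$$\max_B|\nabla f|\le C_\theta\|f\|_0^{1-\theta}.$$
This follows from Cauchy's estimates and the Landau–Kolmogorov inequality on $B$.

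**(B)** Let $D\subset\mathbb R^d$ be a convex body, and let $E\subseteq D$ have positive measure. The Brudnyi–Ganzburg inequality [3] states that every real polynomial $q$ of degree at most $k$ satisfies
$$\sup_D|q|\le\Big(\frac{4d\operatorname{vol}D}{\operatorname{vol}E}\Big)^k\sup_E|q|.$$

**(C)** Let $g$ be holomorphic on $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<a/2\}$. Suppose $|g|\le1$ and $|g(0)|\ge e^{-N}$, where $N\ge1$. Then there are $O(N)$ points $t_i\in\Omega$ such that
$$\Big|\frac{g'(t)}{g(t)}\Big|\lesssim N+\sum_i\frac1{|t-t_i|}\qquad\text{if }\operatorname{dist}(t,[0,1])\le a/4 .$$
This is Landau's estimate for the logarithmic derivative, transferred to $\Omega$ by a conformal map that fixes $0$. In the disc, Jensen's formula gives $O(N)$ zeros in any fixed smaller disc. One divides by their Blaschke factors and applies the Borel–Carathéodory inequality to the logarithm of the quotient.

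**Lemma 3.1.** *Let $f$ be real on $B$ and holomorphic on $B_a$, with $|f|\le1$ and $M=\|f\|_0>0$. Let $Z\subset B$ be a $\rho$-separated set of zeros of $f$, where $0<\rho\le2$. For every $\theta>0$,*
$$\operatorname{card}(Z)\le C(d,a,\theta)\,M^{-\theta}\rho^{1-d}.$$

*Proof.* We may assume $\theta<1$. By (A), near a maximum point of $|f|$ there is a ball $G\subset B$ of radius $b\gtrsim M^{\theta/(2d)}$ on which $|f|\ge M/2$. Put
$$N=\log(4/M),\qquad A=4d\,2^{d+1}b^{-d},\qquad R=A\rho .$$
Since $N^2A\lesssim M^{-\theta}$, it suffices to prove
$$\operatorname{card}(Z)\,\rho^d\lesssim N^2R. \tag{7}$$
The left side is always $O(1)$. We may therefore assume $NR\le c$ for a sufficiently small constant $c\le a/4$.

Call a pair $(w,x)\in G\times B$ *bad* if
$$\max_{\zeta\in\mathbb C,\ |\zeta|\le R}\big|f\big(x+\zeta(w-x)\big)\big|>2|f(x)| .$$
We estimate the measure of the bad pairs in two ways.

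*Fixed $w$.* For $u\in\partial B$, apply (C) to $g(t)=f(w+t(u-w))$. Let $t\in[0,1]$ have distance at least $C_1NR$ from every $t_i$. If $C_1$ is large and $c$ is small, then $|g'/g|\le1/(2R)$ on the disc of radius $R$ about $t$. Hence $|g|\le2|g(t)|$ on that disc.

For $x=w+t(u-w)$ we have $f(x+\zeta(w-x))=g(t-\zeta t)$, so $(w,x)$ is not bad. The remaining values of $t$ have measure $O(N^2R)$. Integrating in polar coordinates about $w$ gives
$$\operatorname{vol}\{x\in B:(w,x)\text{ is bad}\}\lesssim N^2R. \tag{8}$$

*Fixed $x$.* Let $x\in B$ satisfy $f(x)\ne0$ and $\operatorname{dist}(x,Z)<\rho/2$. We claim that $(w,x)$ is bad for at least half of $G$, by volume.

Suppose not, and let $E$ be the set of $w$ for which the pair is not bad. Expand $f(x+u)=\sum_{k\ge0}q_k(u)$ in homogeneous polynomials. This series converges for $|u|<a$. Cauchy's estimate in $\zeta$ gives
$$|q_k(w-x)|\le2|f(x)|R^{-k}\qquad(w\in E).$$
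Apply (B) to the subset $E-x$ of $2B$. Since $\operatorname{vol}E\ge\frac12\operatorname{vol}G$, we obtain $|q_k|\le2|f(x)|(A/R)^k$ on $2B$. By homogeneity,
$$|q_k(u)|\le2|f(x)|\,4^{-k}\qquad(|u|\le\rho/2).$$
Thus $|f(x+u)-f(x)|\le\frac23|f(x)|$ for $|u|\le\rho/2$. This contradicts the presence of a zero within distance $\rho/2$ and proves the claim.

The sets $\{x\in B:|x-z|<\rho/2\}$, for $z\in Z$, are disjoint, and each has volume $\gtrsim\rho^d$. Also $f\ne0$ almost everywhere. The claim, (8) and Fubini's theorem now give (7). ∎

### 3.2 Geometric estimates

Lemma 3.1 lets us use the separation of the FPS sample together with its covering radius.

**Theorem 3.1.** *Let $F$ be analytic, and let $S$ consist of the first $r$ FPS points for an admissible metric, from any starting point. If $\|v\|\le1$ and $f_v=0$ on $S$, then*
$$\max_Y|f_v|\lesssim r^{-1/(d-1)}\|f_v\|_0^{1/2}. \tag{9}$$
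*In particular, $e_\infty(S)\lesssim r^{-1/(d-1)}$.*

*Proof.* We may assume $n>r$ and $M=\|f_v\|_0>0$. Let $\delta$ be the covering radius of $S$ in $\varrho$. Then $S$ is a $(\delta/L)$-separated set of zeros of $f_v$. Lemma 3.1 with $\theta=(d-1)/4$ gives
$$\delta\lesssim M^{-1/4}r^{-1/(d-1)} .$$
By (A),
$$\max_Y|f_v|\le\delta\max_B|\nabla f_v|\lesssim\delta M^{3/4}.$$
These two estimates give (9). The bound on $e_\infty$ follows from (2) and $M\le1$. ∎

The proof shows a limitation of the covering radius as an indicator of quality. If the covering radius of an FPS sample is much larger than $r^{-1/(d-1)}$, then $M$ must be small, and the error is much smaller than the covering radius.

## 4 Mixed methods

We now add to $S$ a sample $T$ of $r$ independent uniform points of $Y$. Using $2r$ points in total changes only the constants.

That a second round of sampling can multiply the gain from the first is the idea behind adaptive sampling [5]. To obtain sharp exponents, we use leave-one-out symmetrization, which is standard in learning theory (see, e.g., [8]). Define the residual widths
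$$\omega_k=\inf_{\dim V\le k}\ \max_{y\in Y}\ \operatorname{dist}\big(F(y),\,V+\operatorname{span}F(S)\big).$$

**Lemma 4.1.** *For $1\le p<\infty$,*
$$\mathbb E\,e_p(S\cup T)^p\le\frac{2^{p+1}}{r+1}\sum_{0\le k\le r/2}\omega_k^p .$$

*Proof.* Draw $r+1$ independent uniform points. Let $u_1,\dots,u_{r+1}$ be their images under $F$, projected onto $F(S)^\perp$. Let $\ell_i$ be the distance from $u_i$ to the span of the other vectors. By symmetry,
$$\mathbb E\,e_p(S\cup T)^p=\frac1{r+1}\,\mathbb E\sum_i\ell_i^p .$$

We claim that at most $2k$ of the $\ell_i$ exceed $2\omega_k$. Otherwise there are $q=2k+1$ indices and a number $\omega>\omega_k$ such that $\ell_i>2\omega$ at these indices. The corresponding vectors are independent, and their dual basis in their span satisfies $\|u_i^*\|<1/(2\omega)$.

Choose an orthogonal projection $\Pi$ of rank at most $k$ with $\|(I-\Pi)u_i\|\le\omega$ for all $i$. The $q\times q$ matrix
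$$\big[\langle u_i^*,(I-\Pi)u_j\rangle\big]$$
differs from the identity by a matrix of rank at most $k$, so its nuclear norm is at least $q-k$. Its nuclear norm is also at most
$$\Big(\sum_i\|u_i^*\|^2\Big)^{1/2}\Big(\sum_j\|(I-\Pi)u_j\|^2\Big)^{1/2}<q/2.$$
This contradicts $q=2k+1$.

Thus the $(2k+1)$st and $(2k+2)$nd largest $\ell_i$ are at most $2\omega_k$. Summing over $k$ proves the lemma. ∎

**Lemma 4.2.** *Let $F$ be of class $C^s$, and let $0\le\sigma\le s$. For every $k\ge0$ there is a subspace $V_k$ of dimension at most $k$ such that*
$$\|f_v\|_\sigma\lesssim(k+1)^{-(s-\sigma)/d}\qquad(v\perp V_k,\ \|v\|\le1).$$

*Proof.* For bounded $k$, take $V_k=\{0\}$. Otherwise choose a $t$-net of $B$ with $O(t^{-d})$ points. Let $V_k$ be spanned by the vectors representing the functionals $v\mapsto\partial^\beta f_v(z)$, where $z$ is in the net and $|\beta|<s$. A suitable $t\asymp k^{-1/d}$ gives $\dim V_k\le k$.

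For $v\perp V_k$ with $\|v\|\le1$, Taylor's theorem gives $|\nabla^if_v|\lesssim t^{s-i}$ on $B$ for all integers $0\le i<s$. Estimating Hölder quotients separately at distances below and above $t$ yields $\|f_v\|_\sigma\lesssim t^{s-\sigma}$. ∎

**Theorem 4.1.** *Let $1\le p<\infty$ and $r\ge2$. Let $S$ be selected with budget $r$, either by FPS or by Algorithm 1. Put $s_0=1$ in the first case and $s_0=d/(d-1)$ in the second.*

*(i) If $F$ is of class $C^s$, then*
$$\big(\mathbb E\,e_p(S\cup T)^p\big)^{1/p}\lesssim r^{-\min\{s/d,\ s_0/d+1/p\}},$$
*with an extra factor $(\log r)^{1/p}$ if $s=s_0+d/p$.*

*(ii) If $F$ is analytic, then for both choices of $S$,*
$$\big(\mathbb E\,e_p(S\cup T)^p\big)^{1/p}\lesssim r^{-1/(d-1)-1/p}.$$

*Proof.* The width $\omega_k$ is at most the supremum of $\max_Y|f_v|$ over vectors $\|v\|\le1$ orthogonal to both $V_k$ and $F(S)$.

For (i), put $\sigma=\min\{s,s_0\}$. Lemma 4.2, combined with (3) or (5), gives
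$$\omega_k\lesssim r^{-\sigma/d}(k+1)^{-(s-\sigma)/d}.$$
Inserting this into Lemma 4.1 proves (i).

By Cauchy's estimates, an analytic $F$ is a bounded multiple of a map of class $C^s$ for every fixed $s$. For Algorithm 1, part (ii) therefore follows from (i). For FPS, apply Lemma 4.2 with $\sigma=0$ and $s=4d$. Then (9) gives
$$\omega_k\lesssim r^{-1/(d-1)}(k+1)^{-2},$$
and Lemma 4.1 completes the proof. ∎

The two samples play different roles. The geometric sample limits the size of the error at each point. The random sample limits the fraction of points at which the error is near that size.

## 5 Worst-case datasets

This section proves the lower bounds in Table 1. We take $r$ sufficiently large and allow $1\le p\le\infty$.

Most of the examples use the Gaussian kernel $\kappa(x,y)=e^{-\lambda|x-y|^2}$ with any fixed $\lambda>0$. Its reproducing kernel Hilbert space is well known to contain functions that vanish on hyperplanes (see, e.g., [9]). We use explicit functions of this kind. Subscripts on $y$ now denote coordinates. For an integer $N\ge1$, put
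$$X_N=\Big\{\Big(\frac i{2N},\frac j{2N},0,\dots,0\Big):0\le i\le N,\ j\in\{0,1\}\Big\},$$
$$\chi_N(y)=e^{-\lambda|y|^2}\big(e^{\lambda y_1/N}-1\big)^N,\qquad g_{N,t}(y)=\chi_N(y)\big(e^{\lambda y_2/N}-e^{\lambda t/N}\big).$$

Expanding the products shows that $\chi_N$ and $g_{N,t}$ are linear combinations of the functions $\kappa(x,\cdot)$, $x\in X_N$. The coefficients are bounded uniformly for $|t|\le1$. After multiplication by a constant, both functions can therefore be used in (2). This holds for the Nyström map and for the rectangular matrix with $X=X_N$, and "the Gaussian kernel" below refers to either choice.

### 5.1 Arbitrary distance-based rules

**Theorem 5.1.** *Fix $L>1$ and a distance-based rule that selects at most $r$ points.*

*(i) Its worst-case error over maps of class $C^s$ is $\gtrsim r^{-s/d}$.*

*(ii) Its worst-case error for the Gaussian kernel is $\gtrsim r^{-1/(d-1)-1/p}$.*

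*(iii) If the rule is deterministic, the latter error is $\gtrsim r^{-1/(d-1)}$. For uniform sampling, it is $\gtrsim r^{-1/p}$.*

*Proof.* For (i), let $Y$ be an $h$-separated set of $2r$ points, with $h\asymp r^{-1/d}$. Let $\phi$ be smooth and supported in $\frac14B$, with $\phi(0)=1$. For a small constant $c$, the map
$$F(y)=c\,h^s\big(\phi((y-z)/h)\big)_{z\in Y}$$
is of class $C^s$. Its values on $Y$ are orthogonal. Hence $P_S=ch^s$ at each of the at least $r$ unselected points.

For the other parts, take an $h$-separated set $\Gamma$ of $2r$ points in $\{y_1=0,\ |y|\le1/2\}$, with $h\asymp r^{-1/(d-1)}$. Give the rule $L$ times the Euclidean metric of $\Gamma$. Now move any subset of $\Gamma$ in the first coordinate direction by
$$t=h\min\big\{\tfrac12,\sqrt{L^2-1}\big\}.$$
Each distance is multiplied by a factor in $[1,L]$, so the same table is admissible for the moved set. The function $\chi_1$ vanishes at the unmoved points and is $\gtrsim h$ at the moved points.

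For (ii), move one point that the rule selects with probability at most $1/2$. With probability at least $1/2$, (2) gives $e_p\gtrsim h(2r)^{-1/p}$.

For a deterministic rule, move all unselected points. This gives $e_p\gtrsim h$.

Uniform sampling ignores the metric, so we may move one point by $1/2$ and use the Euclidean metric of the new set. That point is missed with probability at least $1/2$, and then $e_p\gtrsim r^{-1/p}$. ∎

Up to a constant factor, the Gaussian kernel belongs to each of our smoothness classes. Theorem 5.1 therefore matches the upper bounds for rows two and four of Table 1.

*Remark.* The condition $L>1$ is necessary. Exact distances determine the coordinates up to a rigid motion. One can then divide the data among $O(r)$ cubes of side $\asymp r^{-1/d}$. In each cube, choose Fekete points for the polynomials of degree less than $s$, restricted to the data (cf. [2]). The Lagrange functions are bounded by one on the data in that cube, so Taylor's theorem gives error $O(r^{-s/d})$ for every $s$.

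### 5.2 Farthest point sampling

For FPS, the lower bounds hold even with exact distances.

**Theorem 5.2.** *Let $S$ consist of at most $r$ initial FPS points for the Euclidean metric, with any starting point and any way of breaking ties. Let $T$ consist of at most $r$ independent uniform points.*

*(i) There is a fixed $C^\infty$ map $F$ for which the worst-case errors of $S$ and $S\cup T$ are $\gtrsim r^{-1/d}$ and $\gtrsim r^{-1/d-1/p}$, respectively.*

*(ii) For the Gaussian kernel, they are $\gtrsim r^{-1/(d-1)}$ and $\gtrsim r^{-1/(d-1)-1/p}$.*

*(iii) Fix $A>0$ and $0<\beta<1$. For the Gaussian kernel there are sets $X,Y\subset B$ such that every $W$ whose columns have $\ell^1$ norm at most $r^A$ satisfies*
$$\|K_{XY}-K_{XS}W\|_{\max}\gtrsim r^{-(1+\beta)/d}.$$

*Proof.* All three parts use one construction. Let $\Gamma$ be an $h$-separated set of $r$ points in $B\cap\{y_1\le1/4\}$, where $h\le1/8$. For $t\in\{0,h/4\}$ and an integer $q\ge1$, define the cluster
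$$U_t=\Big\{\Big(\frac12+\frac{ih}{4q},\,t,\,0,\dots,0\Big):0\le i<q\Big\}.$$
Put $Y=\Gamma\cup U_0\cup U_{h/4}$.

Before each of the first $r$ selections, some point of $\Gamma$ is unselected. It has distance at least $h$ from every other point of $Y$. Hence $S$ is $h$-separated. Since $U_0\cup U_{h/4}$ has diameter less than $h$, one of the two clusters contains no point of $S$. Call it $U$, and let $t$ be the second coordinate of the other cluster.

Suppose that a function $f$, usable in (2) up to a constant factor, vanishes on $Y\setminus U$ and satisfies $|f|\gtrsim h$ on $U$.

- With $q=r$, we obtain $e_p(S)\gtrsim h$.
- With $q=1$, the sample $T$ misses $U$ with probability at least $(1-1/(r+2))^r\ge1/e$. The error of $S\cup T$ is then $\gtrsim hr^{-1/p}$.

For (i), take $h\asymp r^{-1/d}$. Let $\chi$ be smooth, zero for $y_1\le1/4$, and positive for $y_1>1/4$. Use
$$F(y)=\chi(y)(1,y_2),\qquad f(y)=\chi(y)(y_2-t).$$

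For (ii), place $\Gamma$ in the hyperplane $y_1=0$, with $h\asymp r^{-1/(d-1)}$, and use $f=g_{1,t}$.

For (iii), take $\Gamma$ from a grid in the slab $0\le y_1\le r^{-\beta}$. This is possible with $h\asymp r^{-(1+\beta)/d}$. Choose $N$ with $\beta N>A+1$, and put $X=X_N$ and $f=g_{N,t}$. Then $|f|\lesssim r^{-\beta N}$ on $S$, while $|f|\gtrsim h$ on $U$. Since $f$ is a bounded combination of the rows of $K_{XY}$, any $y\in U$ gives
$$\|K_{XY}-K_{XS}W\|_{\max}\gtrsim\Big|f(y)-\sum_{z\in S}f(z)W_{zy}\Big|\ge ch-Cr^{A-\beta N}\gtrsim h .$$
This completes the proof. ∎

Parts (i) and (ii), together with Theorem 5.1(i), supply the remaining lower bounds in Table 1.

Part (iii) shows that FPS cannot guarantee any exponent larger than $1/d$ with polynomially bounded coefficients, even for the Gaussian kernel. This resembles the conflict between accuracy and stability for equispaced samples of analytic functions [12]. By Theorem 2.2, Algorithm 1 attains the exponent $1/(d-1)$ with columns of $\ell^1$ norm at most $17L$.

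## 6 Conclusion

On arbitrary data, approximate distances suffice to improve the covering rate $r^{-1/d}$ to $r^{-1/(d-1)}$ for smooth kernels. No distance-based rule can guarantee a better maximum error. Multilevel FPS attains this rate stably and in linear time as soon as the kernel has $d/(d-1)$ derivatives. Given enough smoothness, uniform samples reduce the root-mean-square error by a further factor $r^{-1/2}$. In particular, the mixed method of [4], which was introduced for speed, has the optimal worst-case order for analytic kernels.

These are worst-case results. The constants in Algorithm 1 have not been optimized or tested numerically, and the gain of one dimension matters most when the intrinsic dimension is small. We have not determined whether the logarithm at the critical smoothness in Theorem 4.1 is necessary.
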